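# Confidence Intervals for the Value at Risk under Moment Inequalities and a Central Limit Theorem: The Sharp Order of Their Length

Claude

*Autonomous unpublished manuscript*

**Abstract**

The empirical Value at Risk (VaR) of a stationary sequence with a positive density at the quantile is asymptotically normal, with some variance $\tau^2$, when the empirical process satisfies a moment inequality and a central limit theorem. Kabui and Ben Hariz proved this and raised the question of estimating the variance. We determine, up to constants depending on the VaR level, what inference these hypotheses allow for ergodic sequences when no mixing is assumed. Every estimator of $\tau$ that is consistent under geometric mixing falls below $s\tau$, for a given $s\le1$, with probability of order at least $s^2$, for some fixed sequence and infinitely many sample sizes. An explicit estimator does no worse. For small $\gamma$, an interval with asymptotic level $1-\gamma$ for each sequence of the class needs a length of order $\tau\sqrt{\ln(1/\gamma)/(\gamma n)}$, already for some geometrically mixing data and infinitely many $n$. This order is attained, and it is $\gamma^{-1/2}$ times that of the normal interval. The lower bounds rest on a process with stationary Gaussian increments, built from quasi-helices and Hilbert's curve.

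**Keywords:** Value at Risk, confidence interval, long-run variance, moment inequality, stationary increments, space-filling curve

## 1. Introduction

The Value at Risk of a position is the loss that is exceeded with a prescribed small probability. It is usually read from a record of past losses, and the resulting number needs a margin of error.

**Definition 1** (*VaR and empirical VaR*) Let $(X_i)_{i\in\mathbb Z}$ be losses with common distribution function $F$, and let $F_n$ be the empirical distribution function of $X_1,\dots,X_n$. For a fixed $q\in(0,1)$, put
$$\xi=\inf\{x:F(x)\ge q\},\qquad \xi_n=\inf\{x:F_n(x)\ge q\}.$$

**Definition 2** (*Asymptotic level*) Intervals $I_n=I_n(X_1,\dots,X_n)$ have asymptotic level $1-\gamma$ on a class if $\limsup_n\mathbb P(\xi\notin I_n)\le\gamma$ for each fixed sequence of the class. No uniformity is required.

Kabui and Ben Hariz (2013) derive the asymptotic normality of $\xi_n$ from hypotheses that refer to no particular model of dependence. They conclude that dependence typically lengthens confidence intervals, and they ask about the estimation of the limiting variance. Under strong mixing there are well-known answers, recalled in Section 4.3. Our question is how long an interval must be when only the hypotheses of their theorem are available.

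Write $Z_n(g)=n^{-1/2}\sum_{i\le n}(g(X_i)-\mathbb Eg(X_i))$, $g_x=\mathbb I_{(-\infty,x]}$ and $\|g\|_p=\|g(X_0)\|_p$. We use the following assumptions.

$H(X)$: The sequence $(X_i)$ is strictly stationary.

$H(F)$: Near $\xi$, $F$ has a continuous density $f$, and $f(\xi)>0$.

$H(M)$: For every $p\ge2$ there is $C_p$ such that, for all $n$ and all bounded measurable $g$,
$$\mathbb E|Z_n(g)|^p\le C_p\left(\|g\|_2^p+n^{1-p/2}\|g\|_p^p\right).$$

$H(N)$: $Z_n(g_\xi)\to^d\mathcal N(0,\sigma^2)$ with $0<\sigma^2<\infty$.

Condition $H(M)$ is Rosenthal's inequality in the form valid for independent data. It implies the moment hypothesis of Kabui and Ben Hariz. Under it, $\sigma^2=\lim\operatorname{Var}Z_n(g_\xi)$ is the Cesàro sum of the covariance series.

For fixed $x$, the event $\sqrt n(\xi_n-\xi)\le x$ is the event $F_n(\xi+x/\sqrt n)\ge q$, and $Z_n(g_{\xi+x/\sqrt n}-g_\xi)\to0$ in $L^2$. This gives the known representation (Ghosh, 1971; Kabui & Ben Hariz, 2013, proof of Theorem 2)
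$$\sqrt n(\xi_n-\xi)=-\frac{Z_n(g_\xi)}{f(\xi)}+o_p(1)\ \to^d\ \mathcal N(0,\tau^2),\qquad \tau=\frac{\sigma}{f(\xi)}.\tag{1.1}$$

Recall the strong mixing coefficient $\alpha_n=\sup|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$, where $A\in\sigma(X_i,i\le0)$ and $B\in\sigma(X_i,i\ge n)$. Let $\mathcal C$ be the class of ergodic sequences satisfying the four assumptions. Let $\mathcal G\subset\mathcal C$ consist of those for which $\alpha_n$ decays geometrically. We prove the following, with constants depending only on $q$.

1) No estimator of $\tau$ is consistent on $\mathcal C$. Among estimators $\tilde\tau_n$ consistent on $\mathcal G$, the smallest value of
$$\sup_{\mathcal C}\ \limsup_n\ \mathbb P(\tilde\tau_n\le s\tau),\qquad 0<s\le1,$$
has order $s^2$. This is the lower tail of a variance estimate with two degrees of freedom.

2) Let $z\ge2$. Among all intervals whose median half-length on $\mathcal G$ is asymptotically at most $z\tau/\sqrt n$, the smallest value of
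$$\sup_{\mathcal C}\ \limsup_n\ \mathbb P(\xi\notin I_n)$$
has order $z^{-2}\ln z$. The normal approximation suggests at most $e^{-z^2/2}$.

Section 2 constructs a process whose increments have Brownian laws but which, with probability of order $s^2$, is a line perturbed by a Brownian motion of size $s$. Section 3 contains the main lower bound and a matching estimator. Section 4 deduces the two statements above and compares them with earlier work.

## 2. Processes with Brownian Increments

Processes are indexed by $\mathbb R$ and vanish at $0$. A finite measure on paths has *stationary increments* if it is invariant under all maps $Y\mapsto Y(h+\cdot)-Y(h)$. We write $\mathcal L$ for a law and $\|\cdot\|$ for the total variation norm. The positive constants $c,C$ may change from line to line. In this section they are absolute.

**Theorem 1** *There are $c_0\in(0,1/2]$ and a random variable $R\in[c_0,1]$ with the following property. Let $0<s\le e^{-3}$ and*
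$$A(t)=R\,\big(sB(t)+aUt\big),\qquad a=\tfrac13\sqrt{\ln(1/s)},$$
*where $B$ is a Brownian motion, $U$ is uniform on $[-1,1]$, and $R,B,U$ are independent. Then there is a process $Y'$ with stationary increments such that the mixture*
$$\mathcal L(Y)=c_0s^2\mathcal L(A)+(1-c_0s^2)\mathcal L(Y')$$
*satisfies $Y(t)\sim\mathcal N(0,t)$ for all $0\le t\le1$.*

**Remark 1** The weight of $A$ cannot exceed $s^2$. Indeed $\mathbb E|\int_0^1e^{\mathrm i\lambda Y(t)}dt|^2\le4/\lambda^2$, while the same quantity for $A$ is equivalent to $4\mathbb ER^{-2}/(\lambda s)^2$ as $\lambda\to\infty$.

Let $\mathcal K$ be the set of finite signed measures $\pi$ on $(0,\infty)$ for which some finite *positive* measure $Q$ with stationary increments satisfies
$$Q(Y(t)\in\cdot)=\int\mathcal N(0,vt)\,\pi(dv)\quad\text{for all }t>0.$$
Write $\mu\preceq\nu$ if $\nu-\mu\in\mathcal K$. Three properties will be used.

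(P1) $\mathcal K$ is a convex cone containing the positive measures.

(P2) $\mathcal K$ is stable under multiplicative and additive convolution with a finite positive measure on $(0,\infty)$. To see this, multiply $Y$ by an independent factor, or add an independent Brownian motion with random variance.

(P3) If a series of elements of $\mathcal K$ converges to $\pi$ against bounded continuous functions, then $\pi\in\mathcal K$. To see this, add the corresponding measures $Q$.

A random curve $\zeta:\mathbb R\to\mathbb R^{2d}$ with $\zeta(0)=0$ is *admissible* if it meets two conditions. The joint law of the distances $|\zeta(t)-\zeta(u)|$ is invariant under time translations. The variable $V=|\zeta(t)|^2/t$ is positive, and its law does not depend on $t>0$. Let $\varphi_v$ be the density of $\mathcal N(0,vI_{2d})$, so that
$$\varphi_v\le(v'/v)^d\varphi_{v'}\quad\text{for }v\le v'.\tag{2.1}$$

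The proof of Theorem 1 uses five lemmas.

**Lemma 1** *If $\zeta$ is admissible and $\int\varphi_v\,\pi(dv)\ge0$ on $\mathbb R^{2d}$, then the multiplicative convolution of $\pi$ with $\mathcal L(V)$ belongs to $\mathcal K$.*

*Proof of Lemma 1.* Give $x\in\mathbb R^{2d}$ the nonnegative density $\int\varphi_v\,\pi(dv)$, independently of $\zeta$, and put $Y(t)=\langle\zeta(t),x\rangle$. The density is radial, so the distribution of $Y$ depends on $\zeta$ only through its distances. Hence $Y$ has stationary increments. Under $\varphi_v$ and given $\zeta$, the law of $Y(t)$ is $\mathcal N(0,v|\zeta(t)|^2)$. Integrate in $v$ and $\zeta$. ∎

**Lemma 2**

*(a) For all large $d$ there is an admissible curve in $\mathbb R^{2d}$ with $|\ln V|\le Cd^{-5/4}$.*

*(b) There is an admissible curve in $\mathbb R^2$ with $V\le1$ and $\mathbb P(V\le x)\le Cx^{3/2}$.*

The curves in (a) are random versions of the quasi-helices of Kahane (1981); see also Talagrand (1992). The reuse of coordinates at distant scales is as in Assouad (1983).

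*Proof of Lemma 2.* (a) Let $h=d^{-5/6}$ and $\lambda_j=e^{h(j+U_0)}$ for $j\in\mathbb Z$, with $U_0$ uniform on $[0,1]$. With independent uniform phases $\theta_j$ and the standard basis of $\mathbb C^d$, put
$$\zeta(t)=\sum_{j\in\mathbb Z}\sqrt{\frac h{\pi\lambda_j}}\;e^{\mathrm i\theta_j}\big(e^{\mathrm i\lambda_jt}-1\big)\,\mathbf e_{j\bmod d}.$$
The series converges absolutely. A time translation only shifts the phases. A dilation shifts $U_0$ modulo $1$ and permutes the coordinates. This gives both invariance properties.

The diagonal terms of $|\zeta(1)|^2$ sum to $h\sum_j\phi(h(j+U_0))$, where $\phi(x)=\frac2\pi e^{-x}(1-\cos e^x)$ has integral $1$. For $-2<\operatorname{Re}w<0$,
$$\int_0^\infty(1-\cos\lambda)\lambda^{w-1}d\lambda=-\Gamma(w)\cos(\pi w/2).$$
Stirling's formula on $\operatorname{Re}w=-1$ gives $|\hat\phi(\omega)|\le C|\omega|^{-3/2}$. By Poisson summation the diagonal sum is $1+O(h^{3/2})$, uniformly in $U_0$.

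The $j$th term of $\zeta(1)$ has norm at most $C\sqrt h\,e^{-|\ln\lambda_j|/2}$. Hence the cross terms whose indices differ by $md$ contribute at most $Ce^{-|m|dh/4}$. Since $dh=d^{1/6}$, we get $|V-1|\le Cd^{-5/4}$.

(b) We use these properties of Hilbert's curve $H:[0,1]\to[0,1]^2$ (Sagan, 1994, Chapter 2). It is $\frac12$-Hölder and carries length to area. It maps the four quarters of $[0,1]$ onto the four subsquares. On each quarter it is a copy of $H$ under a similarity of ratio $\frac12$.

Take nested partitions of $\mathbb R$ into intervals of lengths $4^{k+U_0}$, $k\in\mathbb Z$. Place $0$ uniformly in its interval of level $0$. For each $k\ge0$, let the level $k$ interval containing $0$ be an independent uniformly chosen quarter of its parent. This random grid is invariant in law under translations and dilations, and the intervals containing $0$ exhaust $\mathbb R$ almost surely.

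Define $\zeta$ consistently on each such interval $J$ as a congruent copy of $|J|^{1/2}H$, reparametrized affinely, with $\zeta(0)=0$. Its distances are determined by the grid. Both invariance properties follow, and $V\le C$.

The intervals of level $-1$ have length in $[\frac14,1]$. If $t>1$ and $|\zeta(t)|\le2r$, then $\zeta(0)$ is within $2r$ of the boundary of its square of that level. This event has probability at most $16r$. Moreover, the set $\{t:|\zeta(t)|\le2r\}$ has length at most $4\pi r^2$. Therefore
$$\mathbb P(V\le r^2)\le\int_1^2\mathbb P(|\zeta(t)|\le2r)\,dt\le64\pi r^3.$$
Divide $\zeta$ by a constant to obtain $V\le1$. ∎

**Lemma 3** *There is an integer $j_0\ge1$ such that Lebesgue measure on any compact subinterval of $(0,2^{-j_0}]$ is $\preceq$ some multiple of $\delta_1$.*

*Proof of Lemma 3.* We work with $x=\ln v$. Multiplicative convolution becomes ordinary convolution, and $\delta_1$ becomes $\delta_0$.

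For small $r>0$, choose $\ell_k$ proportional to $(k+1)^{-5/4}$ with $\sum_{k\ge0}\ell_k=r/20$. Let $u_k$ be the uniform law on $[-\ell_k,\ell_k]$ and put
$$b_r=\delta_{-r}*u_0*u_1*\cdots.$$
This is a classical construction of a smooth bump (Hörmander, 1983, Section 1.3). Let $\mathcal B_r$ be the set of measures $\mu*b_r$, with $\mu$ finite, positive and carried by $[-r/20,r/20]$.

We claim that for each $g\in\mathcal B_r$ there is $g'\in\mathcal B_{r/2}$ with
$$g\preceq g',\qquad\|g'\|\le(1+Cr^{3/32})\|g\|.\tag{2.2}$$

Let $d_k=(k+1)\lceil r^{-7/8}\rceil$, and let $\nu_k$ be the law of $\ln V$ in Lemma 2(a) for $d=d_k$. It is carried by $[-\epsilon_k,\epsilon_k]$, where $\epsilon_k=Cr^{35/32}(k+1)^{-5/4}$. For small $r$ we have $\sum\epsilon_k\le r/40$.

Put $\pi_0=g$ and $\pi_{k+1}=\pi_k*(\delta_0-\nu_k)$. Since
$$\|u_j*(\delta_0-\nu_j)\|\le\epsilon_j/\ell_j\le Cr^{3/32},$$
pairing each factor $\delta_0-\nu_j$ with $u_j$ gives
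$$\|\pi_k\|\le(Cr^{3/32})^k\|g\|,\qquad g=\sum_{k\ge0}\pi_k*\nu_k.$$

All the $\pi_k$ are carried by $[-9r/8,-7r/8]$, which lies to the left of the support of $b_{r/2}$. Let $m_k=e^{2rd_k}\|\pi_k\|$. By (2.1) and Lemma 1,
$$\pi_k*\nu_k\preceq m_k\,b_{r/2}*\nu_k.$$
Since $2rd_k\le4(k+1)r^{1/8}$, we have $\sum m_k\le(1+Cr^{3/32})\|g\|$. By (P3), the measure $g'=\sum m_k\nu_k*b_{r/2}$ satisfies (2.2).

Fix a small $r$ and iterate (2.2), starting from $b_r$. The masses increase to a finite limit, and the supports shrink to $\{0\}$. By (P3), $b_r\preceq C\delta_0$.

The density of $b_r$ is continuous. Hence Lebesgue measure on some $[-\beta,-\beta']$, with $0<\beta'<\beta$, is $\preceq C\delta_0$. By (P2), its $k$th convolution power is $\preceq C^k\delta_0$. For $k\ge2$ this power has a continuous density, positive on $(-k\beta,-k\beta')$. These intervals cover a half-line, and compactness finishes the proof. ∎

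The next lemma produces the exponent $2$. Let $\Lambda_j$ be Lebesgue measure on $[2^{-j-1},2^{-j}]$.

**Lemma 4** *There is a constant $C$ such that $\Lambda_j\preceq C\delta_1$ for all $j\ge j_0$.*

*Proof of Lemma 4.* By Lemma 3, $\kappa_j=\inf\{\kappa:\Lambda_j\preceq\kappa\delta_1\}$ is finite. Convolve $\Lambda_{j_0}+\Lambda_{j_0+1}\preceq C\delta_1$ multiplicatively with $\Lambda_j$. The left side then dominates $(\ln2)\Lambda_{j+j_0+1}$, so
$$\kappa_{j+j_0+1}\le C\kappa_j.\tag{2.3}$$

Let $j>j_0$, $v=2^{-j-2}$ and $v_0=2^{-j_0-1}$. Take independent variables $V$ from Lemma 2(b), $U_1$ uniform on $[v_0/2,v_0]$, and $U_2$ uniform on $[v,4v]$. In the plane, (2.1) gives $v\varphi_v\le v_0\mathbb E\varphi_{U_1}$. Lemma 1 and (P2) yield
$$v\,\mathcal L(vV+U_2)\preceq v_0\,\mathcal L(U_1V+U_2).$$

The left side has density $1/3$ on $[2v,4v]$, so it dominates $\Lambda_j/3$. The density of $U_1V$ at $x$ is at most
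$$\frac2x\,\mathbb P(V\le2x/v_0)\le C\sqrt x.$$
Thus the right side has density at most $C\sqrt x$, and it is carried by $[2^{-j-2},2^{-j_0}]$. It follows that
$$\kappa_j\le C\sum_{i=j_0}^{j+1}2^{-i/2}\kappa_i.$$

For large $j$, absorb the term $i=j$ on the left and bound the term $i=j+1$ by (2.3). With $T_j=\sum_{j_0\le i<j}2^{-i/2}\kappa_i$, this gives $\kappa_j\le CT_j$. Hence $T_{j+1}\le(1+C2^{-j/2})T_j$, and both sequences are bounded. ∎

**Lemma 5** *If $h:\mathbb R\to\mathbb R$ is $C^3$, and $h$ and its first three derivatives are bounded by a small enough absolute constant $\eta$, then there is a centred Gaussian process with stationary increments and variance $\psi(t)=|t|e^{h(\ln|t|)}$.*

*Proof of Lemma 5.* We must show that $\mathcal E=-\frac12\sum c_ic_l\psi(t_i-t_l)\ge0$ whenever $\sum c_i=0$.

The odd function $e(t)=\psi'(t)-\operatorname{sgn}t$ satisfies $|e|+|te'|+|t^2e''|\le C\eta$. Write $e=\sum_{j\in\mathbb Z}e_j$, using a smooth even dyadic partition of unity. Then
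$$|\widehat{e_j'}(\lambda)|\le\min\big(|\lambda|\|e_j\|_1,\|e_j''\|_1/|\lambda|\big)\le C\eta\min\big(2^j|\lambda|,(2^j|\lambda|)^{-1}\big).$$
The sum of these bounds over $j$ is at most $C\eta$. For the compactly supported function $g=\sum c_i\mathbb I_{(-\infty,t_i]}$, integration by parts and Plancherel's identity give
$$\mathcal E=\int g^2+\frac12\sum_j\iint g(t)g(u)e_j'(t-u)\,dt\,du\ge(1-C\eta)\int g^2.\qquad∎$$

*Proof of Theorem 1.*

*Step 1: a large drift with light tails.* Let $k=\lfloor\frac13\ln(1/s)\rfloor\ge1$. Then $k9^k\le1/s$ and $a^2\le k\ln2\le3a^2$. Put
$$\rho(x)=\frac1{2\sqrt{\pi k}}\ \mathbb P\big(\operatorname{Bin}(2k,e^{-x^2/k})\ge k\big).$$
By Markov's inequality, $\rho$ is at most the density of $\mathcal N(0,k/2)$. On $[-a,a]$ it is at least $1/(4\sqrt{\pi k})$. Expanding in powers of $e^{-x^2/k}$ gives
$$\rho(x)\,dx=\sum_{j=k}^{2k}\beta_j\,\mathcal N(0,v_j),\qquad v_j=\frac k{2j}\in[\tfrac14,\tfrac12],\qquad\sum|\beta_j|\le9^k.$$

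Let $T(x)=\operatorname{dist}(x,2\mathbb Z)$. Take independent $\Theta$ and $\omega$, uniform on $[0,2]$ and $[k,2k]$, and put
$$\chi(t)=\big(T(\Theta+\omega t)-T(\Theta)\big)/\omega.$$
This process has stationary increments, and $|\chi(t)|\le\min(t,1/k)$ for $t>0$. Apart from atoms at $\pm T(x)$, the variable $T(\Theta+x)-T(\Theta)$ has density at most $1/2$. Consequently
$$\mathbb P(|\chi(t)|\ne t,\ |\chi(t)|\le r)\le2kr+\mathbb P(\omega t>1,\ T(\omega t)\le2kr)\le Ckr.\tag{2.4}$$
For the last step, if $\omega t>1$ is possible, then $\omega t$ is uniform on an interval of length greater than $1/2$.

Independently of $B$ and $\chi$, draw $\mu\sim\mathcal N(0,k/2)$ and accept it with a probability chosen so that the accepted part has density $\rho$. Set $A_0(t)=sB(t)+\mu t$ if it is accepted, and $A_0(t)=sB(t)+\mu\chi(t)$ otherwise. Then $A_0$ has stationary increments and $A_0(t)\sim\int\mathcal N(0,vt)\,\pi_t(dv)$, where
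$$\pi_t=\mathcal L\Big(s^2+\frac{k\chi(t)^2}{2t}\Big)+\sum_j\beta_j\Big[\delta_{s^2+v_jt}-\mathcal L\Big(s^2+\frac{v_j\chi(t)^2}t\Big)\Big].$$

For $t\le2$, the signed measure $\pi_t$ has mass $1$ and is carried by $[s^2,2]$. For $v\ge s^2$, (2.4) gives
$$|\pi_t((0,v])|\le1+9^k\,\mathbb P\big(|\chi(t)|\ne t,\ |\chi(t)|\le\sqrt{8v}\big)\le C\sqrt v/s.\tag{2.5}$$
From now on, redefine $\pi_t=\pi_2$ for $t>2$.

*Step 2: smoothing.* Fix $K$ with $2e^{-K}\le2^{-j_0}$. Let $W,W'$ be independent of each other and of $A_0$, with fixed smooth densities carried by $[-K-1,-K]$ and $[0,\ln2]$. Put
$$R=e^{W/2},\qquad A_1(t)=Re^{-W'/2}A_0(e^{W'}t),\qquad\Pi(x,u)=\mathbb E\,\pi_{e^{u+W'}}\big((0,e^{x-W}]\big).$$
The lower bound on $\rho$ shows that $\mathcal L(A_1)\ge c\,\mathcal L(A)$. For $t\le1$,
$$A_1(t)\sim\int\mathcal N(0,e^xt)\,\partial_x\Pi(x,\ln t)\,dx.$$

By (2.5), $\Pi$ and its partial derivatives up to order three are bounded by $Ce^{x/2}/s$. Also, $\Pi=0$ for $x\le x_-=\ln s^2-K-1$, and $\Pi=1$ for $x\ge x_+=\ln2-K$.

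*Step 3: compensation.* Let $\lambda$ be the measure $c_1sv^{-1/2}dv$ on $[e^{x_-},e^{x_+}]$. It is at most $c_1s\sum2^{(j+1)/2}\Lambda_j$, summed over the $j\ge j_0$ with $2^{-j}\ge e^{x_-}$. These coefficients sum to at most $Cc_1$. By Lemma 4, we can fix an absolute $c_1>0$ such that $\lambda\preceq\delta_1$. Let $Q$ realize $\delta_1-\lambda$.

For a small absolute $\eta>0$, write
$$\Phi_u(x)=2c_1se^{x/2}-\eta s^2\Pi(x,u)=2c_1s\exp\Big(\frac{x+E(x,u)}2\Big).$$
The function $E$ and its derivatives up to order three are bounded by $C\eta$. Thus $\Phi_u$ is increasing. It maps $[x_-,x_+]$ onto an interval $J$ that does not depend on $u$.

Fix $y\in J$. By implicit differentiation, $u\mapsto\Phi_u^{-1}(y)$ is a constant plus a function of $C^3$ norm at most $C\eta$. Lemma 5 gives a Gaussian process $Y_y$ with stationary increments and variance $t\exp(\Phi_{\ln t}^{-1}(y))$. Changing variables,
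$$\int_J\mathcal L(Y_y(t))\,dy=\int_{x_-}^{x_+}\mathcal N(0,e^xt)\big(c_1se^{x/2}-\eta s^2\partial_x\Pi(x,\ln t)\big)dx.$$

Therefore the positive measure
$$\eta s^2\mathcal L(A_1)+\int_J\mathcal L(Y_y)\,dy+Q$$
has stationary increments and marginal $\mathcal N(0,t)$ at every $t\in(0,1]$. In particular it is a probability. It dominates $c_0s^2\mathcal L(A)$ for a small absolute $c_0$, and the normalized remainder is the law of $Y'$. ∎

## 3. Limit Theorems for the Studentized VaR

Constants may now depend on $q$. Our main lower bound says that, with probability of order $s^2$, any procedure reports a small standard error while making a large error.

**Theorem 2** *There is $c=c(q)\in(0,1]$ with the following property. Let $\tilde\xi_n\in\mathbb R$ and $\tilde\tau_n\in[0,\infty]$ be measurable functions of $X_1,\dots,X_n$ such that*
$$\liminf_n\mathbb P(\tilde\tau_n\le\tau)\ge\tfrac12\quad\text{for every sequence in }\mathcal G.\tag{3.1}$$
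*Then for every $s\in(0,1]$ there is a sequence in $\mathcal C$ for which*
$$\limsup_n\mathbb P\Big(\tilde\tau_n\le s\tau,\ \ \sqrt n\,|\tilde\xi_n-\xi|\ge c\,\tau\sqrt{\ln(e/s)}\Big)\ge cs^2.$$

To define the matching estimator, take integers $b=b_n\to\infty$ with $b/n\to0$, and put $K=\lfloor n/b\rfloor$. For $0\le k<K$ and $0\le i<j\le b$, let $\xi_{k,i,j}$ be the empirical VaR of $X_{kb+i+1},\dots,X_{kb+j}$. Put
$$\Delta_{k,i,j}=\frac{(j-i)(\xi_{k,i,j}-\xi_n)}{\sqrt b},$$
and let $\Psi_n(\lambda)$ be the average of $\cos(\lambda\Delta_{k,i,j})$ over all these triples. The function
$$\Psi(x)=\int_0^1\!\!\int_0^1e^{-x^2|t-u|/2}dt\,du=\frac4{x^2}-\frac8{x^4}\big(1-e^{-x^2/2}\big)$$
decreases strictly on $(0,\infty)$. For a fixed $\ell>\sqrt2$, with the convention $\inf\emptyset=\infty$, set
$$\hat\tau_n=\frac{\ell}{\inf\{\lambda>0:\Psi_n(\lambda)\le\Psi(\ell)\}}.\tag{3.2}$$

**Theorem 3** *Assume $H(X)$, $H(F)$, $H(N)$ and (1.1). These hold in particular on $\mathcal C$. Then for every $s>0$,*
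$$\limsup_n\mathbb P(\hat\tau_n\le s\tau)\le\frac{s^2}{1-2/\ell^2}.$$
*If in addition $\alpha_n\to0$, then $\hat\tau_n\to\tau$ in probability.*

The proof of Theorem 2 needs two lemmas. For a sequence $y$, write
$$S_n(y)=y_1+\dots+y_n,\qquad(M_jy)_i=2^{-j}(y_i+\dots+y_{i+2^j-1}).$$
We have $((M_j-M_{j+1})y)_i=\frac12\big((M_jy)_i-(M_jy)_{i+2^j}\big)$. For any stationary sequence $G$, telescoping gives
$$\Big\|\sum_{i=1}^n(G_i-G_{i+2^j})\Big\|_p\le2\min(n,2^j)\|G_0\|_p.\tag{3.3}$$

Call a sequence *regular* if it is geometrically strongly mixing and is a shift-equivariant function of an i.i.d. sequence. Finite moving averages preserve regularity. So do coordinatewise functions of finitely many independent regular sequences, because the mixing coefficient of the joint sequence is at most the sum of the separate coefficients (Bradley, 2005, Section 5).

**Lemma 6** *Fix $s,a,R,U$ as in Theorem 1, and let $0<\varepsilon<1$. There are an integer $m$ and a centred regular sequence $w$, independent of $(R,U)$, with $|w_i|\le\varepsilon/2$ and $\|S_n(w)\|_p\le C_p\sqrt n$. For every $N=2^L\ge m$ there is moreover a centred regular sequence $y$ such that:*

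*(a) $|y_i|\le\varepsilon$, and $\|S_n(y)\|_p\le C_{p,s}\sqrt n$ for all $n$ and $p\ge2$;*

*(b) for every $n\ge m$, $S_n(y)/\sqrt n$ is within $\varepsilon$ in $L^2$ of a standard normal variable;*

*(c) $\mathcal L\big((y_i)_{1\le i\le N/2}\big)\ge cs^2\,\mathcal L\big((R(sw_i+aU/\sqrt N))_{1\le i\le N/2}\big)$.*

*The constants depend only on their subscripts.*

*Proof of Lemma 6.* Realize $Y$ by a coin choosing between $A$ and $Y'$. Multiplying $Y'$ by an independent sign, we may assume it symmetric. Put
$$y_i^*=\sqrt N\big(Y((i+1)/N)-Y(i/N)\big),$$
so that $S_n(y^*)\sim\mathcal N(0,n)$ for $n\le N$. Fix a large integer $J$. We define a bounded approximation $y^\circ$ separately for the two outcomes of the coin.

On the outcome $A$, $y_i^*=R(sg_i+aU/\sqrt N)$ with $g_i$ independent and standard normal. Let $w$ be $M_Jg$ clipped to $[-\varepsilon/2,\varepsilon/2]$, and put $y^\circ_i=R(sw_i+aU/\sqrt N)$. The sequence $M_Jg-w$ is centred and $2^J$-dependent. Splitting it into residue classes and applying the Marcinkiewicz–Zygmund inequality gives
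$$\|S_n(M_Jg-w)\|_p\le C_p\sqrt n\,\big\|(|g_0|-\varepsilon2^{J/2-1})_+\big\|_p.$$
Also, $\|S_n(M_Jg)\|_p\le C_p\sqrt n$ and $\|S_n(M_Jg-g)\|_2\le2^{J/2+1}$.

On the outcome $Y'$, put $G^j=2^{j/2}M_jy^*$ for $0\le j\le L$. The conditional law of $G_0^j$ is at most $2\mathcal N(0,1)$, and
$$y_i^*=\sum_{j<L}2^{-j/2-1}\big(G_i^j-G^j_{i+2^j}\big)+2^{-L/2}G_i^L.$$
Define $y^\circ$ by the same formula, with $G^j$ replaced by $0$ for $j<J$ and clipped to $[-j,j]$ for $j\ge J$. Then $|y_i^\circ|\le\sum_{j\ge J}j2^{-j/2}$. For $n\le N$, (3.3) and the Gaussian tail bound give
$$\|S_n(y^\circ)\|_p\le C_p\sum_j2^{-j/2}\min(n,2^j)\le C_p\sqrt n,\qquad\|S_n(y^\circ-y^*)\|_2\le C_J.$$

Thus, for $J$ large in terms of $\varepsilon$ and all large $N$, the pair $(y^\circ,y^*)$ is stationary and symmetric, and $|y_i^\circ|\le\varepsilon$. For $n\le N$ it satisfies
$$\|S_n(y^\circ)\|_p\le C_{p,s}\sqrt n,\qquad\mathbb ES_n(y^\circ-y^*)^2\le\tfrac12\varepsilon^2n+C_J.\tag{3.4}$$

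Now mark the integers independently with probability $1/N$. Start a block at every mark, and again every $N$ steps until the next mark. Fill each block from an independent copy of $(y^\circ,y^*)$ attached to its first site. Call the resulting stationary pair $(y,y^{**})$. If $[1,n]$ contains a mark, then $(y_i)_{i\ge n}$ uses only inputs at positive sites. Hence $\alpha_n\le2(1-1/N)^n$, and $y$ is regular.

Given the blocks, their contributions to a partial sum are independent and symmetric. The Marcinkiewicz–Zygmund inequality gives (a), and $S_n(y^{**})\sim\mathcal N(0,n)$ for every $n$. On average at most $2+2n/N$ blocks meet $[1,n]$. By (3.4),
$$\mathbb ES_n(y-y^{**})^2\le\tfrac12\varepsilon^2n+C_J(2+2n/N).$$
This proves (b) for a large $m$ that does not depend on $N$.

Finally, with probability bounded below there is a mark in $(-N/2,0]$ and none in $[1,N/2]$. In that case $[1,N/2]$ lies in a single block, whose coin chooses $A$ with probability $c_0s^2$. This proves (c). ∎

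For $|\theta|\le1/2$, let $\xi(\theta)\in(0,1)$ solve $\xi+\theta\xi(1-\xi)=q$. It stays away from $0$ and $1$, and differentiation gives
$$|\xi(\theta)-\xi(\theta')|\ge c|\theta-\theta'|.\tag{3.5}$$

**Lemma 7** *Let $D$ be a centred stationary ergodic sequence with $|D_i|\le1/4$. Assume $\|S_n(D)\|_p=O(\sqrt n)$ for every $p$, and $S_n(D)/\sqrt n\to^d\mathcal N(0,\kappa^2)$ with $\kappa\ge0$. For $|\theta|\le1/4$, let the $X_i$ be independent given $D$, with densities*
$$1+(\theta+D_i)(1-2x),\qquad0\le x\le1.\tag{3.6}$$
*Then $X\in\mathcal C$, its VaR is $\xi(\theta)$, and $c(1+\kappa)\le\tau\le C(1+\kappa)$. If $D$ is regular, then $X\in\mathcal G$.*

*Proof of Lemma 7.* The sequence $X$ is a coordinatewise function of $D$ and an independent i.i.d. uniform sequence. This gives ergodicity and the last assertion. The marginal density is $1+\theta(1-2x)$, which gives $H(F)$ and the VaR. Next,
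$$Z_n(g)=\frac1{\sqrt n}\sum_{i\le n}\big(g(X_i)-\mathbb E[g(X_i)\mid D]\big)+\frac{S_n(D)}{\sqrt n}\int_0^1g(x)(1-2x)\,dx.$$
The conditional densities are at most twice the marginal density, and the integral is at most $2\|g\|_2$ in modulus. Rosenthal's inequality, applied given $D$, proves $H(M)$.

For $g=g_\xi$ the integral equals $\xi(1-\xi)$. By the ergodic theorem, the conditional variance of the first term converges almost surely to a constant $v\in[c,1/4]$. By Lindeberg's theorem, its conditional characteristic function converges to that of $\mathcal N(0,v)$. Hence $H(N)$ holds with $\sigma^2=v+\xi^2(1-\xi)^2\kappa^2$. ∎

*Proof of Theorem 2.* First let $s\le e^{-3}$. Put $\varepsilon_k=s2^{-k-3}$ for $k\ge1$, and let $m_k,w^k$ be given by Lemma 6. We shall choose integers $J_1,N_1,J_2,N_2,\dots$ in this order. They will satisfy
$$2^{J_k}\ge m_k,\qquad J_{k+1}>J_k+k,\qquad N_k2^{-J_{k+1}/2}\le1/k,\tag{3.7}$$
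and $N_k\ge\max(m_k,4k)$ will be a power of two. Let the $y^k$ be independent sequences given by Lemma 6 for $(\varepsilon_k,N_k)$.

*Step 1: every such choice gives a member of $\mathcal C$.* We pass slowly from $y^k$ to $y^{k+1}$ as the time scale grows. Put
$$\phi_k(j)=\frac\pi2\min\Big(1,\frac{(j-J_k)_+}k\Big),\qquad c_k(j)=\sin\phi_k(j)\cos\phi_{k+1}(j).$$
For each $j>J_1$, at most two of the $c_k(j)$ are nonzero and $\sum_kc_k(j)^2=1$. Moreover, $\sum_k|c_k(j+1)-c_k(j)|\to0$ as $j\to\infty$. Define
$$P_k=\sum_jc_k(j)(M_j-M_{j+1})=\sum_j\big(c_k(j)-c_k(j-1)\big)M_j,\qquad D=\frac1s\sum_kP_ky^k.$$
The second expression gives $|P_ky^k|\le2\varepsilon_k$, so $|D_i|\le1/4$. The sequence $D$ is centred. It is ergodic because it is a shift-equivariant function of an i.i.d. sequence.

Let $j_n=\lfloor\log_2n\rfloor$. By (3.3) and Lemma 6(a),
$$\|S_n((M_j-M_{j+1})y^k)\|_p\le C_{p,s}\sqrt n\,2^{-|j-j_n|/2}.$$
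Hence $\|S_n(D)\|_p=O(\sqrt n)$. Since $y^k=\sum_j(M_j-M_{j+1})y^k$ in $L^2$, dominated convergence also gives
$$\frac1{\sqrt n}\Big\|sS_n(D)-\sum_kc_k(j_n)S_n(y^k)\Big\|_2\le C_s\sum_j2^{-|j-j_n|/2}\sum_k|c_k(j)-c_k(j_n)|\to0.$$

The indices with $c_k(j_n)\ne0$ tend to infinity with $n$, and they satisfy $n\ge m_k$. Lemma 6(b) and independence yield $S_n(D)/\sqrt n\to^d\mathcal N(0,s^{-2})$. By Lemma 7, each $|\theta|\le1/4$ gives a sequence in $\mathcal C$ with
$$c/s\le\tau\le C/s.\tag{3.8}$$

*Step 2: the choice of $N_k$.* Suppose the parameters up to $J_k$ are fixed. The filter
$$P_k^+=\sum_j\big(\sin\phi_k(j)-\sin\phi_k(j-1)\big)M_j$$
is a finite moving average with nonnegative weights of sum $1$. Put
$$D^k=\frac1s\sum_{l<k}P_ly^l+\frac1sP_k^+y^k,\qquad D^{k,r}=\frac1s\sum_{l<k}P_ly^l+rP_k^+w^k\quad(c_0\le r\le1),$$
where $w^k$ is taken independent of the $y^l$.

The sequence $D^{k,r}$ is regular, is bounded by $1/4$, and does not depend on $N_k$. Each $P_l$ is a finite filter with coefficients of sum zero, so $S_n(P_ly^l)$ is bounded in $n$. A bounded centred stationary sequence with summable $\alpha_n$ satisfies the central limit theorem, with variance $\lim\operatorname{Var}(S_n)/n\ge0$ (Ibragimov, 1962). Thus Lemma 7 applies to $D^{k,r}$ with $\kappa\le C_2$. The resulting members of $\mathcal G$ have $\tau\le C_*$, where $C_*$ depends only on $q$.

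For a small constant $c_*$, define the event
$$E_n(\theta)=\big\{\tilde\tau_n\le C_*,\ \ \sqrt n\,|\tilde\xi_n-\xi(\theta)|\ge c_*a/s\big\}.$$
Let $N=N_k$ be large and $n=N/4$. Draw $\theta$ uniformly from $[-1/4,1/4]$, and generate the data by (3.6) from $D^k$. The first $n$ terms of $P_k^+y^k$ involve only $y^k_1,\dots,y^k_{N/2}$. By Lemma 6(c), the probability of $E_n(\theta)$ is at least $cs^2$ times its probability when $D^k$ is replaced by
$$D^{k,R}+\Delta,\qquad\Delta=\frac{RaU}{s\sqrt N}.$$

In this second experiment, the data are generated from $D^{k,R}$ with parameter $\theta'=\theta+\Delta$. As $N\to\infty$, the law of $(\theta',R,U)$ converges in total variation to the product law in which $\theta'$ is uniform on $[-1/4,1/4]$. We may therefore compute under that product law, where $U$ is independent of the data and of $(\theta',R)$.

By (3.1) and Fatou's lemma, $\mathbb P(\tilde\tau_n\le C_*)\ge1/2-o(1)$. Given the data, $\theta'$ and $R$, consider the values of $U$ for which
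$$\sqrt n\,|\tilde\xi_n-\xi(\theta'-\Delta)|<c_*a/s.$$
By (3.5) and $R\ge c_0$, they lie in an interval of length at most $Cc_*$. Fix $c_*=c_*(q)$ so that this length is at most $1/2$. Then $E_n(\theta)$ has probability at least $3/8-o(1)$ in the second experiment. Choose $N_k$ so large that it is at least $1/4$, and then choose $J_{k+1}$ to satisfy (3.7).

*Step 3: passage to the limit.* The difference $D-D^k$ involves only the averages $M_j$ with $j>J_{k+1}$, so
$$\|D_0-D_0^k\|_2\le C_s2^{-J_{k+1}/2}.$$
Let $n_k=N_k/4$. By (3.6) and (3.7), replacing $D^k$ by $D$ changes the law of $X_1,\dots,X_{n_k}$ by at most $n_k\mathbb E|D_0-D_0^k|\le C_s/k$ in total variation.

Under $D$, the average over $\theta$ of $\mathbb P_\theta(E_{n_k}(\theta))$ is thus at least $cs^2-o(1)$. The reverse Fatou lemma gives a single $\theta$ with
$$\limsup_k\mathbb P_\theta(E_{n_k}(\theta))\ge cs^2.$$
By (3.8), on these events $\tilde\tau_n\le C's\tau$ and $\sqrt n|\tilde\xi_n-\xi|\ge c\tau\sqrt{\ln(1/s)}$. For a general $s\in(0,1]$, apply this result to $s/\max(C',e^3)$. ∎

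*Proof of Theorem 3.* Put
$$Y_k(j)=\frac1{f(\xi)\sqrt b}\sum_{h=1}^j\big(q-\mathbb I_{(X_{kb+h}\le\xi)}\big),\qquad\Psi_n^*(\lambda)=\frac1K\sum_{k<K}\Big|\frac1{b+1}\sum_{j=0}^be^{\mathrm i\lambda Y_k(j)}\Big|^2.$$
The difference $\Delta_{k,i,j}-(Y_k(j)-Y_k(i))$ is a sum of two terms. The first is $\sqrt{(j-i)/b}$ times a copy of the remainder in (1.1) at sample size $j-i$. The second is at most $\sqrt b|\xi_n-\xi|$ in modulus. Hence
$$\max_{k,i,j}\ \mathbb E\min\big(1,|\Delta_{k,i,j}-Y_k(j)+Y_k(i)|\big)\to0.$$

Expanding the squares, whose diagonal terms contribute $O(1/b)$, we get $\Psi_n(\lambda)-\Psi_n^*(\lambda)\to0$ in $L^1$. Each term of the expansion involves a single partial sum. So stationarity and $H(N)$ suffice to give
$$\mathbb E\Psi_n^*(\lambda)\to\Psi(\lambda\tau).$$

If $\hat\tau_n<s\tau$, then $\Psi_n(\ell/(s\tau))>\Psi(\ell)$. Since $\Psi_n^*\ge0$, Markov's inequality yields
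$$\limsup_n\mathbb P(\hat\tau_n<s\tau)\le\frac{\Psi(\ell/s)}{\Psi(\ell)}\le\frac{s^2}{1-2/\ell^2}.$$
The bound is continuous in $s$, so it also holds for the event $\hat\tau_n\le s\tau$.

Suppose now that $\alpha_n\to0$. The quantity $\Psi_n^*(\lambda)$ is an average of bounded functions of disjoint blocks, so
$$\operatorname{Var}\Psi_n^*(\lambda)\le\frac CK\Big(1+\sum_{k\le K}\alpha_k\Big)\to0.$$
Thus $\Psi_n(\lambda)\to\Psi(\lambda\tau)$ in probability.

The modulus of continuity of $\Psi_n$ at distance $\delta$ is at most the average of $\min(2,\delta|\Delta_{k,i,j}|)$, and the variables $\Delta_{k,i,j}$ form a tight family. The convergence is therefore uniform on compact sets, in probability. As $\Psi$ decreases strictly, the infimum in (3.2) tends to $\ell/\tau$. ∎

## 4. Applications

### 4.1 Estimation of the Limiting Variance

**Corollary 1** *No estimator of $\tau$ is consistent for every sequence in $\mathcal C$. More precisely, for $0<s\le1$,*
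$$c(q)\,s^2\le\inf_{\tilde\tau}\ \sup_{\mathcal C}\ \limsup_n\mathbb P(\tilde\tau_n\le s\tau)\le s^2,$$
*where the infimum is over the nonnegative estimators consistent on $\mathcal G$.*

*Proof of Corollary 1.* If $\tilde\tau_n$ is consistent on $\mathcal G$, then $\tilde\tau_n/2$ satisfies (3.1). Theorem 2 with $s/2$ gives the lower bound, and any $s<1$ then rules out consistency on $\mathcal C$. For the upper bound, let $\ell\to\infty$ in Theorem 3. ∎

### 4.2 Confidence Intervals

**Corollary 2** *Let $z\ge2$.*

*(i) Suppose the intervals $I_n$ satisfy $\liminf_n\mathbb P(|I_n|\le2z\tau/\sqrt n)\ge1/2$ on $\mathcal G$. Then, for some sequence in $\mathcal C$,*
$$\limsup_n\mathbb P(\xi\notin I_n)\ge c(q)\,\frac{\ln z}{z^2}.$$

*(ii) Take $\ell=2$ and $I_n=[\xi_n-z\hat\tau_n/\sqrt n,\ \xi_n+z\hat\tau_n/\sqrt n]$. Then, for every sequence in $\mathcal C$,*
$$\limsup_n\mathbb P(\xi\notin I_n)\le10\,\frac{\ln z}{z^2}.$$
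*For the strongly mixing members of $\mathcal C$, $\sqrt n|I_n|\to2z\tau$ in probability.*

*(iii) Let $\gamma\le\gamma_0(q)$ and $z_\gamma=\sqrt{\ln(1/\gamma)/\gamma}$. Any intervals with asymptotic level $1-\gamma$ on $\mathcal C$ satisfy*
$$\limsup_n\mathbb P\big(|I_n|>c(q)\,z_\gamma\tau/\sqrt n\big)>\tfrac12$$
*for some sequence in $\mathcal G$. The interval in (ii) has that level when $z=Cz_\gamma$, with $C$ absolute.*

*Proof of Corollary 2.* (i) Let $\tilde\tau_n=\sqrt n|I_n|/(2z)$. Let $\tilde\xi_n$ be the midpoint of $I_n$, or $0$ if $I_n$ is empty or unbounded. Apply Theorem 2, with its constant $c$, to $s=c\sqrt{\ln z}/(2z)$. Since $s\le z^{-1/2}$, we have $c\sqrt{\ln(e/s)}>zs$. On the event in that theorem, the error therefore exceeds the half-length of $I_n$. The upper limit of its probability is at least $c^3\ln z/(4z^2)$.

(ii) Let $N$ be standard normal. By (1.1) and Theorem 3, for every $u>0$,
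$$\limsup_n\mathbb P(\xi\notin I_n)\le\mathbb P(|N|>u)+\frac{u^2}{(1-2/\ell^2)z^2}.\tag{4.1}$$
With $\ell=2$ and $u=2\sqrt{\ln z}$, this is at most $(1+8\ln z)/z^2\le10z^{-2}\ln z$. The assertion on the length also follows from Theorem 3.

(iii) If $z=\beta z_\gamma$ with $\beta$ fixed, then $z^{-2}\ln z\sim\gamma/(2\beta^2)$ as $\gamma\to0$. Use (i) with small $\beta$ and (ii) with large $\beta$. ∎

**Remark 2** Part (i) places no restriction on how the interval is built, so it covers intervals computed from subsampling or bootstrap distributions and self-normalized intervals. With $\ell=10$ and $u=2.8$, inequality (4.1) shows that $z=13.4$ gives asymptotic level 95% on $\mathcal C$. We do not claim that this value is the smallest. If strong mixing is known to hold, Theorem 3 justifies the usual value $1.96$.

### 4.3 Comparison with Earlier Results

- Valid inference for the VaR is known under additional assumptions on dependence. Politis and Romano (1994) treat subsampling under strong mixing. Chen and Tang (2005) estimate standard errors under geometric mixing. Sharipov and Wendler (2013) treat the block bootstrap for quantiles, and Shao (2010) uses self-normalization under a functional central limit theorem. Bai and Taqqu (2017) and Tewes, Politis and Nordman (2019) extend resampling to further classes, including long-memory models. These results control the joint behaviour of different blocks of data. Corollary 2 gives the cost of replacing that control by moment inequalities and a one-dimensional limit theorem.

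- Pötscher (2002) proves lower bounds for spectral density estimation and the associated confidence sets, with the worst case taken at each sample size. Müller (2007) shows that consistent equivariant long-run variance estimators fail along contaminated models that vary with $n$. In Theorem 2 a single stationary ergodic law is fixed before $n$ grows. In this setting, valid intervals of length $O_p(n^{-1/2})$ on mixing data do exist, and Corollary 2 finds their order in $\gamma$.

- Hamza and Klebaner (2007) and Albin (2008) construct non-Brownian martingales with marginals $\mathcal N(0,t)$. Theorem 1 instead requires stationary increments and a prescribed component, and it attains the largest possible order for the weight of that component.

- Several general devices are borrowed. Building an ergodic process in stages against a given estimator is classical; see Adams and Nobel (1998). Averaging over $\theta$ to exclude superefficiency goes back to Le Cam (1953). The squared Fourier transform of an occupation measure, used in Remark 1 and Theorem 3, is the tool of Berman (1969). The variance bound giving consistency under mixing is that of Politis and Romano (1994).

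## 5. Conclusion

Moment inequalities and a central limit theorem identify the limit law of the empirical VaR, but they do not make its variance estimable, even for ergodic data. They do allow the variance to be bounded from above, with an error probability of order $s^2$ for an underestimation of $\tau$ by the factor $s$. As a result, intervals valid on the whole class must be longer than the normal interval by a factor of order $\gamma^{-1/2}$ for some geometrically mixing data, and this factor suffices. The best constants in Corollaries 1 and 2 remain open.

## References

Adams, T. M., & Nobel, A. B. (1998). On density estimation from ergodic processes. *Ann. Probab., 26*(2), 794–804.

Albin, J. M. P. (2008). A continuous non-Brownian motion martingale with Brownian motion marginal distributions. *Statist. Probab. Lett., 78*, 682–686.

Assouad, P. (1983). Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France, 111*, 429–448.

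Bai, S., & Taqqu, M. S. (2017). On the validity of resampling methods under long memory. *Ann. Statist., 45*(6), 2365–2399.

Berman, S. M. (1969). Local times and sample function properties of stationary Gaussian processes. *Trans. Amer. Math. Soc., 137*, 277–299.

Bradley, R. C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. *Probab. Surveys, 2*, 107–144.

Chen, S. X., & Tang, C. Y. (2005). Nonparametric inference of Value at Risk for dependent financial returns. *J. Financial Econometrics, 3*, 227–255.

Ghosh, J. K. (1971). A new proof of the Bahadur representation of quantiles and an application. *Ann. Math. Statist., 42*(6), 1957–1961.

Hamza, K., & Klebaner, F. C. (2007). A family of non-Gaussian martingales with Gaussian marginals. *J. Appl. Math. Stoch. Anal.*, Article 92723.

Hörmander, L. (1983). *The Analysis of Linear Partial Differential Operators I*. Berlin: Springer.

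Ibragimov, I. A. (1962). Some limit theorems for stationary processes. *Theory Probab. Appl., 7*, 349–382.

Kabui, A., & Ben Hariz, S. (2013). Empirical Value at Risk for weak dependent random variables. *International Journal of Statistics and Probability, 2*(1). doi:10.5539/ijsp.v2n1p24

Kahane, J.-P. (1981). Hélices et quasi-hélices. *Adv. Math. Suppl. Stud., 7B*, 417–433.

Le Cam, L. (1953). On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. *Univ. California Publ. Statist., 1*, 277–330.

Müller, U. K. (2007). A theory of robust long-run variance estimation. *J. Econometrics, 141*, 1331–1352.

Politis, D. N., & Romano, J. P. (1994). Large sample confidence regions based on subsamples under minimal assumptions. *Ann. Statist., 22*(4), 2031–2050.

Pötscher, B. M. (2002). Lower risk bounds and properties of confidence sets for ill-posed estimation problems with applications to spectral density and persistence estimation, unit roots, and estimation of long memory parameters. *Econometrica, 70*(3), 1035–1065.

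Sagan, H. (1994). *Space-Filling Curves*. New York: Springer.

Shao, X. (2010). A self-normalized approach to confidence interval construction in time series. *J. R. Stat. Soc. B, 72*(3), 343–366.

Sharipov, O. Sh., & Wendler, M. (2013). Normal limits, nonnormal limits, and the bootstrap for quantiles of dependent data. *Statist. Probab. Lett., 83*(4), 1028–1035.

Talagrand, M. (1992). Approximating a helix in finitely many dimensions. *Ann. Inst. H. Poincaré Probab. Statist., 28*(3), 355–363.

Tewes, J., Politis, D. N., & Nordman, D. J. (2019). Convolved subsampling estimation with applications to block bootstrap. *Ann. Statist., 47*(1), 468–496.
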